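\documentclass[prl,onecolumn,amsmath,amssymb,10pt]{revtex4-2}
\usepackage{hyperref}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dd}{\mathrm d}
\newcommand{\EE}{\mathbb E}
\newcommand{\sG}{\mathsf G}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sn}{\mathsf n}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\title{All cumulants of the log-conductance of a long multichannel white-noise wire:\\
from a Darboux--Langevin chain to generalized Lyapunov exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $N$-channel Schr\"odinger operator with an isotropic Gaussian
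white-noise potential in the Dyson classes $\beta=1,2,4$, at any finite $N$, any
disorder strength and real energies. We determine the growth rate, as the length
$L\to\infty$, of every joint cumulant of the logarithmic singular values of its
transfer matrices, at equal or different energies. This includes every cumulant of
the log-conductance. Each rate is the energy derivative of a finite combination of
explicit finite-dimensional integrals. The solution rests on a chain of Darboux
transformations, which turns the Schr\"odinger equation into a Langevin system
with a product Gibbs measure. The chain also yields a finite-length moment identity
in a uniform electric field, and formulas for the generalized Lyapunov exponents of
nonnegative order. For each $n\ge3$, the rate of the $n$th cumulant of the
log-conductance, integrated over energy, is an explicit combination of Hurwitz zeta
values. It is strictly positive, and measures the departure from the log-normal law
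of single-parameter scaling.
\end{abstract}

\maketitle

The conductance $g$ of a disordered wire decays exponentially with its length $L$,
and its natural statistical variable is $\ln g$. According to single-parameter
scaling, $\ln g$ is Gaussian with a variance equal to $-2$ times its
mean~\cite{SPS}. This relation is tied to weak scattering~\cite{CRS}. For one
channel with a white-noise potential, the model of Frisch, Lloyd and
Halperin~\cite{Halperin}, more is known. The cumulants and their generating
function, the \emph{generalized Lyapunov exponent}, have been analyzed at arbitrary
disorder~\cite{ST,FLRT,Texier}.

With $N>1$ channels the conductance is governed by the smallest of $N$ Lyapunov
exponents. Its fluctuations are ordinarily derived from the DMPK
equation~\cite{DMPK,Beenakker}, which assumes weak scattering and describes one
energy at a time.

Exact results at arbitrary disorder have appeared only recently. For the matrix
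white-noise operator at $\beta=2$, Fyodorov and Le Doussal~\cite{FLD} obtained the
density of states and the sum of the Lyapunov exponents. Fyodorov~\cite{Fyo}
treated all three Dyson classes, and Grabsch~\cite{Grabsch} found the individual
exponents at $\beta=2$. These quantities are mean values. Fluctuations of the
spectral determinant were studied at large $N$ in Ref.~\cite{FLDO}. At finite $N$,
Ref.~\cite{FLD} formulates the corresponding generalized Lyapunov exponent and
leaves its evaluation open. To our knowledge, even the variance of $\ln g$ has not
been obtained for $N\ge2$ at arbitrary disorder.

Here we compute the large-$L$ rates of all joint cumulants of the Lyapunov spectrum
of this model, for every finite $N$, for $\beta=1,2,4$, and at any set of real
energies. The method does not use free fermions. We show that suitably normalized
solutions obey a Langevin equation at equilibrium, and that the equilibrium
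persists along a chain of Darboux transformations. A chain of length $n$ then
determines the cumulants of order $n$. The proofs are in the End Matter and in
Secs.~I--IV of the Supplemental Material.

Let $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$. We write $\Tr$ for
the real part of the trace, and $\|X\|^2=\Tr X^\dagger X$. For a matrix $Y$ with at
least as many rows as columns, $\vol Y$ is the product of its singular values. The
operator acts on $\mathbb F^N$-valued functions by
\be
\mathcal H=-\partial_x^2+W(x),\qquad
\EE\big[\Tr(SW(x))\,\Tr(SW(x'))\big]=2T\,\Tr S^2\;\delta(x-x') ,
\label{eq:model}
\ee
where $W=W^\dagger$ is centered Gaussian, $T>0$, and $S$ is any Hermitian matrix.
At $\beta=2$ this is the normalization of Ref.~\cite{FLD}. The transfer matrix
$M_x(E)$ solves
\be
M'=\sG(W-E)M,\quad M_0=1,\qquad
\sG(V)=\begin{pmatrix}0&1\\V&0\end{pmatrix},\qquad
M^\dagger\sJ M=\sJ:=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
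\ee
The singular values of $M_L(E)$ are $e^{\pm z_j}$, with $z_1\ge\dots\ge z_N\ge0$.
Their partial sums and the conductance are
\be
\sigma_k(L,E)=z_1+\dots+z_k,\qquad g=\sum_{j=1}^N\cosh^{-2}z_j ,
\ee
with $\sigma_0=0$. We take ideal leads of unit wave number. Another choice changes
the norm on $\mathbb F^{2N}$ and leaves all rates below unchanged.

A \emph{label} $\alpha=(k,\omega)$, with $1\le k\le N$ and $\omega$ real, stands for
$\sigma_\alpha=\sigma_k(L,E+\omega)$. The derivative $\partial_E$ is always taken
at fixed offsets $\omega$. We seek the joint cumulant rates and their generating
function,
\be
\kappa(\alpha_1,\dots,\alpha_n)=\lim_{L\to\infty}\frac1L
\operatorname{cum}(\sigma_{\alpha_1},\dots,\sigma_{\alpha_n}),\qquad
\Lambda(q;E)=\lim_{L\to\infty}\frac1L\log\EE\,e^{\sum_\alpha q_\alpha\sigma_\alpha}.
\label{eq:rates}
\ee
The first limit always exists, and the second exists for small or nonnegative $q$
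(Secs.~I and III). The rate $\kappa_n^g(E)$ of the $n$th cumulant of $\ln g$ equals
that of $-2(\sigma_N-\sigma_{N-1})$.

Collect $k$ independent solutions with vanishing mutual Wronskians into a
$2N\times k$ matrix $\Psi=\binom{\psi}{\psi'}$. It lies in the set of \emph{frames}
\be
\cC_k=\Big\{\xi=\binom uv\in\mathbb F^{2N\times k}:\ \operatorname{rank}\xi=k,\
\xi^\dagger\sJ\xi=0\Big\},\qquad
\dd\xi=\delta(u^\dagger v-v^\dagger u)\,\dd u\,\dd v .
\ee
For a frame put $H=uu^\dagger$, $h=u^\dagger u$ and $p=v-\frac12Hu$. We normalize
the solutions by the weight they have accumulated to the left of $x$. Thus
$\xi=\Psi R^{-1}$ with $R'=\frac12hR$, so that $(R^\dagger R)'=\psi^\dagger\psi$.
Then
\be
\xi'=\sG(W-E)\xi-\tfrac12\xi h,\qquad\text{equivalently}\qquad
u'=p,\quad p'=-\big(E+\tfrac14H^2\big)u+(W-H')u .
\label{eq:Langevin}
\ee
This is a Langevin equation with noise $W$ and friction $-H'$, at temperature $T$.
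Its energy and partition function are
\be
\cE_E(\xi)=\|p\|^2+\Tr\Big(\frac{H^3}{12}+EH\Big),\qquad
\cZ_k(E)=\int_{\cC_k}e^{-\cE_E(\xi)/T}\,\dd\xi .
\label{eq:Gibbs}
\ee
The weight~\eqref{eq:Gibbs} is not new. In other variables it is the integrand of
the stationary densities found by Fyodorov~\cite{Fyo} for $k=N$ and by
Grabsch~\cite{Grabsch} for $\beta=2$.

The frame defines a second potential $\widetilde W=W-2H'$. This is the classical
double Darboux transformation~\cite{Darboux}. Solutions for $\widetilde W$ at
energy $E+\omega$ are mapped back to solutions for $W$ by
\be
D_\xi(\omega)=(\omega-\xi\xi^\dagger\sJ)\,U_\xi,\qquad
U_\xi=\begin{pmatrix}1&0\\H&1\end{pmatrix}.
\label{eq:D}
\ee
We let $\widetilde W$ drive a second frame, and iterate. At equilibrium the frames
at a given $x$ turn out to be independent, as in the Brownian Burke theorems of
Matsumoto, O'Connell and Yor~\cite{Burke}.

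This leads to the following static objects. Take a list of labels
$\alpha_a=(k_a,\omega_a)$, $a=1,\dots,n$, with repetitions allowed, ordered so that
$k_1\ge\dots\ge k_n$. Put $E_a=E+\omega_a$. Let $\langle\cdot\rangle$ be the
average over \emph{independent} frames $\xi_a\in\cC_{k_a}$ with densities
$e^{-\cE_{E_a}/T}/\cZ_{k_a}(E_a)$. Define
\be
\begin{gathered}
Y_a=D_{\xi_1}(\omega_a-\omega_1)\cdots D_{\xi_{a-1}}(\omega_a-\omega_{a-1})\,\xi_a,
\qquad \Omega=\sum_{a=1}^n\log\vol Y_a,\\
I(t,E)=\langle e^{t\Omega}\rangle\prod_{a=1}^n\cZ_{k_a}(E_a).
\end{gathered}
\label{eq:Omega}
\ee
For $B\subset\{1,\dots,n\}$ let $\Omega_B$ be the quantity built in the same way
from the sublist $B$, with $\Omega_\emptyset=0$. Denote its $j$th cumulant by
$\langle\Omega_B^{\,j}\rangle_c$.

\medskip\noindent\textbf{Theorem 1.} \emph{Let $\beta\in\{1,2,4\}$, $N\ge1$, $T>0$
and $E\in\mathbb R$. Then $\kappa(\alpha_1)=-\frac T2\partial_E\log\cZ_{k_1}(E_1)$,
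and for every $n\ge2$}
\be
\kappa(\alpha_1,\dots,\alpha_n)=-\frac T2\,\partial_E\,c(E),\qquad
c(E)=\frac1{(n-1)!}\sum_{B\subset\{1,\dots,n\}}(-1)^{n-|B|}
\big\langle\Omega_B^{\,n-1}\big\rangle_c .
\label{eq:main}
\ee

At $\beta=2$ the case $n=1$ is Grabsch's formula. The cumulants of $\ln g$ follow
from~\eqref{eq:main} by multilinearity, using only $k=N$ and $k=N-1$. The remaining
theorems hold for the same range of $\beta$, $N$ and $T$. For $n=2$ the result
simplifies to an average of the $k\times l$ Wronskian matrix
$A(\xi_1,\xi_2)=\xi_1^\dagger\sJ U_{\xi_1}\xi_2$.

\medskip\noindent\textbf{Theorem 2.} \emph{For $k\ge l$ and real $E,\omega$,}
\be
\kappa\big((k,0),(l,\omega)\big)=-\frac T4\,\partial_E\,\ell_{kl},\qquad
\ell_{kl}=\big\langle\Tr\log(\omega^2+A^\dagger A)\big\rangle .
\label{eq:cov}
\ee
\emph{If $E>0$ and $\epsilon=T/E^{3/2}\to0$ at fixed $N$ and fixed
$w=\omega\sqrt E/T$, then}
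\be
\kappa\big((k,0),(l,\omega)\big)=\frac T{4E}\Big[\Big\langle\Tr
\frac{A_0^\dagger A_0}{w^2+A_0^\dagger A_0}\Big\rangle_0+O(\epsilon)\Big],
\qquad A_0=\xi_1^\dagger\sJ\xi_2,
\label{eq:weak}
\ee
\emph{where $\langle\cdot\rangle_0$ uses independent frames with normalized weights
$e^{-\|\xi\|^2}\dd\xi$.}
\medskip

In particular, with $\omega=0$ and $\ell_{k0}=0$,
\be
\lim_{L\to\infty}\frac{\operatorname{Var}\ln g}{L}
=-T\,\partial_E\big(\ell_{NN}-2\ell_{N,N-1}+\ell_{N-1,N-1}\big).
\label{eq:var}
\ee
At $w=0$ the average in~\eqref{eq:weak} equals $\min(k,l)$. So at weak disorder the
$z_j$ are uncorrelated, each with variance rate $T/4E$, which is the DMPK result.
At $w\ne0$ the same formula gives the energy correlations, which the DMPK equation
does not contain.

The integrals in Theorem~1 can be evaluated at both ends of the energy axis. Since
every rate is a total derivative, this gives a sum rule in closed form.

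\medskip\noindent\textbf{Theorem 3.} \emph{For every $n\ge3$, with $\zeta(s,a)$ the
Hurwitz zeta function,}
\be
\lim_{E_\pm\to\pm\infty}\int_{E_-}^{E_+}\kappa^g_n(E)\,\dd E
=(n-2)!\;T\Big[2\zeta\big(n-1,\tfrac12\big)+\zeta\big(n-1,1+\tfrac\beta2\big)
-\zeta\big(n-1,1+\tfrac{\beta N}2\big)\Big].
\label{eq:sumrule}
\ee

For example, the third cumulant integrates to $\pi^2T$ at $N=1$, and to
$T(\pi^2+\sum_{j=2}^Nj^{-2})$ at $\beta=2$. The right side is positive, and
$\kappa_n^g$ is real analytic in $E$ by~\eqref{eq:main}. Hence each higher cumulant
of $\ln g$ grows linearly in $L$ at all energies outside a discrete set. At fixed
$NT$ the sum rule is of order $1/N$. This equals the product of the edge window
$N^{-4/5}$ and the inverse localization length $N^{-1/5}$ of
Refs.~\cite{FLD,Grabsch}, although we do not prove that the edge dominates the
integral.

The function $I$ also has a meaning at finite $t$. Let $m_\alpha$ be the number of
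times the label $\alpha$ occurs in the list.

\medskip\noindent\textbf{Theorem 4.} \emph{(a) Let $t\ge0$, and add to $W$ the
potential $Fx$ with $F=Tt/2$. Draw the frames independently of $W$, from the law
$\langle\cdot\rangle$ tilted by $e^{t\Omega}$. Then for every $L\ge0$}
\be
\EE\prod_{a=1}^n\bigg[\frac{\vol\big(M_L(E_a)Y_a\big)}{\vol Y_a}\bigg]^t
=\frac{I(t,E-FL)}{I(t,E)} .
\label{eq:field}
\ee
\emph{(b) Let $q_\alpha\ge0$ on a finite set of labels. If $t\downarrow0$ and the
lists, made of these labels, grow so that $tm\to q$, then}
\be
\int_{E_-}^{E_+}\Lambda(q;E)\,\dd E=\lim\frac{Tt}2\log\frac{I(t,E_-)}{I(t,E_+)} .
\label{eq:GLE}
\ee
\emph{(c) Let $\mathfrak z_k(s,E)$ be the Perron eigenvalue of the kernel
$[\vol A(\xi_1,\xi_2)]^s$ on $L^2(\cC_k,e^{-\cE_E/T}\dd\xi)$. For $q\ge0$,}
\be
\lim_{L\to\infty}\frac1L\log\EE\,e^{q\sigma_k(L,E)}
=-\frac T2\,\partial_E\int_0^q\log\mathfrak z_k(s,E)\,\dd s .
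\label{eq:Perron}
\ee
\emph{For $k=N$ this is also the growth rate of $\EE[\vol\psi(L)]^q$, where $\psi$
is the $N\times N$ solution with $\psi(0)=0$ and $\psi'(0)=1$.}
\medskip

Part (a) is a Jarzynski equality~\cite{Jarzynski} for the chain, with the energy as
control parameter. It resembles the integral solutions of the quantum Painlev\'e
equations~\cite{Nagoya}. The last statement of (c) concerns the determinant
moments defined in Ref.~\cite{FLD}.

To summarize, at finite $N$ all cumulant rates of the transmission spectrum of the
white-noise wire are determined by a finite number of independent Gibbs frames.
We have not reduced~\eqref{eq:var} to Airy functions, nor taken its large-$N$ edge
limit. Theorem~4 is restricted to nonnegative orders, so it does not give the decay
rate of $\EE g$.

\section*{End Matter}

We prove Theorems~1 and~4(a). Standard facts are collected in Sec.~I, under the
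names (R1), (R2), (P) and (L). We write
$\sn_S=\big(\begin{smallmatrix}0&0\\S&0\end{smallmatrix}\big)$ and
$\dot H=pu^\dagger+up^\dagger$.

\medskip\noindent\textit{A. The Darboux chain.}---
In this part $W$ is any continuous Hermitian function. On $\cC_k$ the matrix
$u^\dagger p$ is Hermitian. The first form of~\eqref{eq:Langevin} gives $u'=p$, so
\[
H'=\dot H,\qquad \dot Hu=ph+up^\dagger u,\qquad (Hu)'=ph+2up^\dagger u .
\]
Inserting these in $p'=(W-E)u-\frac12vh-\frac12(Hu)'$ gives the second form. The
same identities show that $\tilde\xi:=U_\xi^{-1}\xi=\binom{u}{p-Hu/2}$ obeys
\be
\tilde\xi'=\sG(\widetilde W-E)\,\tilde\xi+\tfrac12\tilde\xi h .
\label{eq:tilde}
\ee
Write $U=U_\xi$ and $\Pi=\xi\tilde\xi^\dagger\sJ$, so that
$D_\xi(\omega)=\omega U-\Pi$. Since $\sG^\dagger\sJ=-\sJ\sG$,
Eqs.~\eqref{eq:Langevin} and~\eqref{eq:tilde} give
$\Pi'=\sG(W-E)\Pi-\Pi\sG(\widetilde W-E)$. Direct multiplication gives
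$[\sn_1,U]=0$ and
\[
\sG(W-E)U-U\sG(\widetilde W-E)=\begin{pmatrix}H&0\\2\dot H&-H\end{pmatrix},\qquad
[\sn_1,\Pi]=\begin{pmatrix}-H&0\\-\dot H&H\end{pmatrix}.
\]
These two matrices add up to $U'$. Comparing powers of $\omega$, we obtain
\be
D_\xi(\omega)'=\sG(W-E-\omega)D_\xi(\omega)-D_\xi(\omega)\sG(\widetilde W-E-\omega).
\label{eq:intertwine}
\ee
In the \emph{chain fed by $W_1$}, the frame $\xi_a$ solves~\eqref{eq:Langevin} with
energy $E_a$ and potential $W_a=W_1-2\sum_{b<a}\dot H_b$.
Equation~\eqref{eq:intertwine} then telescopes to
\be
Y_a'=\sG(W_1-E_a)Y_a-\tfrac12Y_ah_a .
\label{eq:Y}
\ee

We also need the ranks of the $Y_a$. The matrix $\xi\xi^\dagger\sJ$ has square zero
and is infinitesimally $\sJ$-preserving. So $D_\xi(\omega)/\omega$ preserves $\sJ$
when $\omega\neq0$. When $\omega=0$ and $V\in\cC_l$ with $l\le k$, we have
$D_\xi(0)V=-\xi\,(\tilde\xi^\dagger\sJ V)$. This has rank $l$ if the first columns
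of $\tilde\xi$ are $\sJ V$. It therefore has rank $l$ for almost every $\xi$,
because $\cC_k$ is a connected analytic manifold. Hence $Y_a\in\cC_{k_a}$ almost
everywhere. If $a<b$ and $\omega_a=\omega_b$, the factor $D_{\xi_a}(0)$ puts the
range of $Y_b$ inside that of $Y_a$.

\medskip\noindent\textit{B. An exact equation for the Gibbs integrals.}---
Fix a finite set of offsets. Let $\cF$ be the product, over these offsets, of
copies of the compact manifold of complete flags of $\sJ$-isotropic subspaces. A
point $\eta\in\cF$ assigns a $k$-dimensional subspace to each label
$\alpha=(k,\omega)$. With $Y$ a basis of that subspace, put
\[
\sigma_\alpha(M_L,\eta)=\log\frac{\vol(M_L(E+\omega)Y)}{\vol Y},\qquad
P^q_Lf(\eta)=\EE\big[e^{q\cdot\sigma(M_L,\eta)}f(M_L\eta)\big].
\]
The generator $\cL_q$ of $P_L^q$ is a differential operator with smooth
coefficients, quadratic in $q$.

Call a smooth function $f$ on $\cF$ \emph{admissible} if it depends only on the
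subspaces whose labels occur in the list. It lifts to
$\hat f(Y_1,\dots,Y_n)=f\,\prod_a(\vol Y_a)^t$. By It\^o's formula, $\cL_{tm}f$ is
admissible and lifts to $(\mathcal D+T\sum_i\cV_{S_i}^2)\hat f$. Here $\mathcal D$
differentiates along $Y_a'=\sG(-E_a)Y_a$, and $\cV_S$ along $Y_a'=\sn_SY_a$. The
$S_i$ form an orthonormal basis of Hermitian matrices. Set
\[
\cE=\sum_a\cE_{E_a}(\xi_a),\qquad
\mu_{t,E}(f)=\int\hat f(Y_1,\dots,Y_n)\,e^{-\cE/T}\prod_a\dd\xi_a ,
\]
so that $\mu_{t,E}(1)=I(t,E)$. We claim that, for $t\ge0$ and admissible $f$
independent of $E$,
\be
-\frac{Tt}2\,\partial_E\,\mu_{t,E}(f)=\mu_{t,E}(\cL_{tm}f).
\label{eq:key}
\ee

We use two kinds of flow on the frames. The first is the kick $u_a'=0$,
$p_a'=Su_a$, with the same $S$ for all $a$. It multiplies each $\xi_a$ by
$e^{x\sn_S}$ and conjugates each $D_{\xi_a}$ by this matrix. So it acts on $\hat f$
as $\cV_S$, and we keep that name for it. We have
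$\cV_S\cE=\Tr(SW_*)$, where $W_*=\sum_b\dot H_b$.

The second flow, $\mathcal X$, is the chain fed by $W_1=W_*$:
\[
u_a'=p_a,\qquad
p_a'=\Big[-E_a-\tfrac14H_a^2+\sum_b\sgn(b-a)\,\dot H_b\Big]u_a .
\]
Along it $\cE'=\sum_{a,b}\sgn(b-a)\Tr(\dot H_b\dot H_a)=0$. Since the sublevel sets
of $\cE$ are bounded, the flow is complete.

In both flows $p_a'$ is a Hermitian matrix independent of $p_a$, times $u_a$. Both
are therefore divergence free, and they conserve $u_a^\dagger p_a-p_a^\dagger u_a$
and the rank of $\xi_a$. Thus they preserve $\prod_a\dd\xi_a$. Both act linearly on
each $Y_a$, by~\eqref{eq:Y}, so they preserve the set of full measure on which
$\hat f$ is defined and smooth. Consequently we may integrate by parts along them.
Convergence is clear, as all integrands are bounded by a polynomial times
$e^{-\cE/T}$.

By~\eqref{eq:Y} and the homogeneity of $\hat f$,
\[
\mathcal X\hat f=\mathcal D\hat f+\sum_i(\cV_{S_i}\cE)\,\cV_{S_i}\hat f
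-\frac t2\sum_a\Tr H_a\;\hat f .
\]
Integrate this against $e^{-\cE/T}$. The left side gives zero. After integration by
parts the middle term becomes $T\sum_i\cV_{S_i}^2\hat f$. In the last term
$\sum_a\Tr H_a=\partial_E\cE$, and the $Y_a$ do not depend on $E$. This
proves~\eqref{eq:key}.

For Theorem~4(a), let $f_x$ solve $\partial_xf_x=-\cL_{tm}f_x$ at energy $E-Fx$,
with $f_L=1$. This is the Feynman--Kac expectation over $[x,L]$, and it is smooth
and admissible. By~\eqref{eq:key}, $\mu_{t,E-Fx}(f_x)$ is constant in $x$.
Comparing $x=0$ with $x=L$ gives~\eqref{eq:field}.

\medskip\noindent\textit{C. From the exact equation to the cumulants.}---
Put $\nu=\mu_{t,E}/I$ and $\lambda=-\frac{Tt}2\partial_E\log I$. By (L), both are
analytic in $t$ near $0$ and in $E$. Equation~\eqref{eq:key} becomes
\be
\nu(\cL_{tm}f)=\lambda\,\nu(f)-\frac{Tt}2\,\partial_E\nu(f),\qquad \nu(1)=1 .
\label{eq:normalized}
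\ee
Write $\nu=\sum_{j\ge0}t^j\nu_j$, $\lambda=\sum_{j\ge1}t^j\lambda_j$ and
$\cL_{tm}=\cL_0+t\cL^{(1)}+t^2\cL^{(2)}$, where $\cL^{(i)}$ is homogeneous of
degree $i$ in $m$. Then $\nu_0$ is the stationary law. For $j\ge1$ we have
$\nu_j(1)=0$ and, with $\nu_{-1}=0$,
\be
\nu_j(\cL_0f)=\sum_{i=1}^j\lambda_i\nu_{j-i}(f)-\nu_{j-1}(\cL^{(1)}f)
-\nu_{j-2}(\cL^{(2)}f)-\frac T2\,\partial_E\nu_{j-1}(f).
\label{eq:recursion}
\ee
The choice $f=1$ determines $\lambda_j$. Property (P) then determines $\nu_j$.

We can solve this recursion on all of $C^\infty(\cF)$, for every real vector $m$.
For the multiplicities of an actual list, uniqueness shows that the solution agrees
with the actual $\lambda_j$, and with the actual $\nu_j$ on admissible functions.
At $m=0$ it has $\lambda_j=0$, as the empty list does. By induction, $\lambda_j$
and $\nu_j$ are \emph{polynomials in $m$ of degree at most $j$}.

The last term of~\eqref{eq:recursion} has degree at most $j-1$. The homogeneous
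parts of degree $j$ therefore obey the recursion without that term. This is the
Taylor expansion of the eigenvalue equation $\nu^q(\cL_qf)=\Lambda(q)\nu^q(f)$ of
(R2), at $q=tm$. So the part of $\lambda_n$ of degree $n$ is the $n$th Taylor term
of $\Lambda$, evaluated at $m$. An $n$-fold finite difference annihilates the lower
degrees, and
\[
\sum_{B\subset\{1,\dots,n\}}(-1)^{n-|B|}\lambda_n(m_B)
=\partial_{q_{\alpha_1}}\!\cdots\partial_{q_{\alpha_n}}\Lambda(0)
=\kappa(\alpha_1,\dots,\alpha_n),
\]
where $m_B$ counts the labels in $B$. Finally, by the definition of $\lambda$,
\[
\lambda_1(m_B)=-\frac T2\sum_{a\in B}\partial_E\log\cZ_{k_a}(E_a),\qquad
\lambda_n(m_B)=-\frac{T}{2(n-1)!}\,\partial_E\langle\Omega_B^{\,n-1}\rangle_c
\quad(n\ge2).
\]
This proves Theorem~1.

We shall also use that $c(E)$ does not depend on the inner product defining $\vol$.
A change of inner product multiplies $I$ by $\nu(e^{t\,m\cdot b})$, with smooth
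functions $b_\alpha$. The coefficient of $t^{n-1}$ in the logarithm of this factor
has degree at most $n-1$ in $m$. The $n$-fold difference removes it.

\clearpage
\setcounter{section}{0}\setcounter{secnumdepth}{3}
\renewcommand{\thesection}{\Roman{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\large\bfseries Supplemental Material}\end{center}

\section{Random products, cumulant rates, and integrability}

\subsection{Hypoellipticity and the spectral gap}

The matrices $\sn_S$ and $\sn_S^\dagger$ generate the Lie algebra
$\mathfrak{sp}(2N,\mathbb R)$, $\mathfrak{su}(N,N)$ or $\mathfrak{so}^*(4N)$. For
$N=1$ they generate $\mathfrak{sl}_2(\mathbb R)$ in all three cases. Let $G$ be the
corresponding connected group. At $r$ distinct energies, the transfer matrices form
a diffusion on $G^r$, and $\cF$ is the flag variety of $G^r$.

In the factor with energy $E$, put
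$\mathsf h_S=[\sG(-E),\sn_S]=\operatorname{diag}(S,-S)$. Then
\[
[\sG(-E),\mathsf h_S]=-2\sn_S^\dagger-2E\sn_S,\qquad
[\sG(-E),[\sG(-E),\mathsf h_S]]=-4E\,\mathsf h_S .
\]
Iterating the second relation and interpolating in $E$, we obtain $\mathsf h_S$ in
each factor separately. Next $[\mathsf h_1,\sn_S]=-2\sn_S$ gives $\sn_S$ in that
factor, and the first relation gives $\sn_S^\dagger$. So H\"ormander's parabolic
condition holds~\cite{Hormander}. The diffusions on $G^r$ and on $\cF$ have smooth
transition densities. On $\cF$ the bounds are locally uniform in $E$.

In particular the law of $M_1$ is Zariski dense in $G^r$. Also $\|M_1\|$ has all
moments. For independent products with these two properties the following is
known~\cite{Products,BQ}.

(R1) There is a unique stationary law on $\cF$, and on each partial flag manifold.
The exponents $\gamma_j=\lim z_j/L$ satisfy $\gamma_1>\dots>\gamma_N>0$. A fixed
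deviation of $z_j/L$ from $\gamma_j$ has exponentially small probability. In a
stationary Markov version on the whole line, the $l$-dimensional subspace is
almost surely the space of solutions that decay at rate at least $\gamma_l$ as
$x\to-\infty$.

(R2) For small complex $q$, on a space of H\"older functions,
$P_L^q=e^{L\Lambda(q)}[\,r^q\otimes\nu^q+O(e^{-\delta L})]$. Here $\Lambda$, $r^q$
and $\nu^q$ are analytic in $q$, and $\nu^q(1)=1$.

These imply the solvability of the Poisson equation.

(P) For smooth $f$, the equation $\cL_0\varphi=f-\nu^0(f)$ has a smooth solution,
unique up to a constant. It is admissible if $f$ is. Both $\nu^0$ and the solution
with zero spatial mean depend smoothly on $E$.

Indeed, take $\varphi=-\int_0^\infty P^0_L(f-\nu^0(f))\,\dd L$ and use
hypoellipticity. The subelliptic estimates are locally uniform in $E$. By
compactness they bound the solution operator on every Sobolev space, locally
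uniformly in $E$. The resolvent identity then gives smoothness in $E$.

\subsection{Singular values and the conductance}

Let $\Delta$ be the minimum of $z_1-z_2,\dots,z_{N-1}-z_N,z_N$ over the energies
considered. Write an orthonormal basis of the subspace $\alpha$ of $\eta$ in the
right singular basis of $M_L$. Let $d_\alpha(\eta)$ be the volume of its top
$k\times k$ block. Then
\be
d_\alpha(\eta)\le e^{\sigma_\alpha(M_L,\eta)-\sigma_\alpha}
\le\min\big(1,\,d_\alpha(\eta)+Ce^{-\delta\Delta}\big).
\label{eq:minor}
\ee
Under the uniform law $\dd\eta$ on $\cF$, the joint law of the $d_\alpha$ does not
depend on $M_L$, and they have small negative moments. So for small complex $q$
\be
\int e^{q\cdot\sigma(M_L,\eta)}\dd\eta
=e^{q\cdot\sigma}\big[\mathbf c(q)+O(e^{-\delta'\Delta})\big],\qquad
\mathbf c(q)=\int\prod_\alpha d_\alpha^{q_\alpha}\,\dd\eta .
\label{eq:cfunction}
\ee
By (R1), $e^{-\delta'\Delta}$ is exponentially small in $L^2$. Take expectations,
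and use (R2) and the Cauchy--Schwarz inequality. In a complex neighbourhood of $0$
this gives $\EE e^{q\cdot\sigma}=e^{L\Lambda(q)}[C(q)+o(1)]$ uniformly, with
$C(0)=1$. Hence the cumulant rates exist and are the derivatives of $\Lambda$ at
$0$. The same argument applies to $\ln g=\ln4-2z_N+O(e^{-2\Delta})$. A change of
norm conjugates $P_L^q$ by a nonvanishing function, so it does not affect $\Lambda$.

\subsection{Logarithmic moments of the frames}

Write $\xi=\theta Q^{1/2}$, where $Q=\xi^\dagger\xi$ and $\theta$ is an orthonormal
frame. The unitary matrices commuting with $\sJ$ form a connected group, which is
transitive on the $\theta$. Comparing the scaling of both sides under
$\xi\to\xi X$, with $X$ invertible, gives
\be
\dd\xi\propto(\vol Q)^{\beta(N-k)}\,\dd Q\,\dd\theta .
\label{eq:polar}
\ee

(L) Take a compact family of polynomials of bounded degree on
$\prod_a\cC_{k_a}$, none identically zero, and let $b>0$. For some $\delta>0$ the
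integrals $\int|P|^{-\delta}e^{-b\sum\|\xi_a\|^2}\prod\dd\xi_a$ are bounded over the
family. The same holds for Haar measure on a product of connected classical compact
groups.

To see this, use the variables $Q^{1/2}$ and finitely many Cayley charts on the
group, which are rational. The claim reduces to the sublevel estimate for a
polynomial of degree $d$ on a ball~\cite{CW}: the set
$\{|P|\le\varepsilon\sup|P|\}$ has relative volume at most $C\varepsilon^{1/d}$.

Now $(\vol Y_a)^2$ is a nonzero polynomial, and $\cE_E(\xi)\ge b\|\xi\|^2-C$ locally
uniformly in $E$. Thus $\Omega$ has a finite exponential moment. This justifies the
differentiations in $t$ and $E$ made in the End Matter.

\section{The covariance: proof of Theorem 2}

By Theorem~1 the covariance rate is
$-\frac T2\partial_E\langle\log\vol Y_2-\log\vol\xi_2\rangle$. Put
\[
\xi_*=Y_2\,(\omega^2+A^\dagger A)^{-1/2}.
\]
To prove~\eqref{eq:cov} it suffices to show that $\xi_*\xi_*^\dagger$ has the same
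law as $\xi_2\xi_2^\dagger$.

Feed the chain with the white noise $W$. Each level is obtained by solving a linear
equation and then normalizing, so there is no explosion. The generator is
$\mathcal X+\sum_i[T\cV_{S_i}^2-(\cV_{S_i}\cE)\cV_{S_i}]$. By the integrations by
parts in End Matter~B, it maps smooth compactly supported functions to functions
with $\langle\cdot\rangle=0$. By Echeverr\'ia's theorem~\cite{EK}, the product
Gibbs law is then stationary. Take the stationary process on the whole line.

Let $R'=\frac12h_2R$ and $\Psi=Y_2R$. By~\eqref{eq:Y}, $\Psi$ solves the
Schr\"odinger system for $W$ at energy $E+\omega$. Its upper block is
$\psi=(\omega u_2-u_1A)R$. Since $A=\tilde\xi_1^\dagger\sJ\xi_2$,
Eqs.~\eqref{eq:Langevin} and~\eqref{eq:tilde} give
\[
A'=\tfrac12h_1A-\tfrac12Ah_2-\omega u_1^\dagger u_2 ,
\]
in which the noise has cancelled. Therefore
$\mathcal N=R^\dagger(\omega^2+A^\dagger A)R$ satisfies
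\[
\mathcal N'=\psi^\dagger\psi,\qquad
\xi_*\xi_*^\dagger=\Psi\mathcal N^{-1}\Psi^\dagger .
\]
The range of $\Psi$ is stationary. By (R1) it is a fixed function of the noise, and
$\Psi$ decays exponentially as $x\to-\infty$. Moreover
$\|\mathcal N\|\le\|\Psi\|^2/s_{\min}(\xi_*)^2$, and the smallest singular value
$s_{\min}(\xi_*)$ is stationary and positive. Hence $\mathcal N(x)\to0$ in
probability as $x\to-\infty$, and
\[
\xi_*\xi_*^\dagger(0)
=\Psi(0)\Big(\int_{-\infty}^0\psi^\dagger\psi\,\dd x\Big)^{-1}\Psi(0)^\dagger .
\]
The right side depends only on the space of solutions spanned by $\Psi$. Now apply
the same reasoning to the chain with the single label $(l,\omega)$, taking
$\mathcal N=R^\dagger R$. It represents $\xi\xi^\dagger$, for a Gibbs frame, by the
same function of the noise. This proves~\eqref{eq:cov}.

For~\eqref{eq:weak}, integrate over $\tilde\xi_1$ and $\xi_2$; the map
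$\xi\mapsto\tilde\xi$ preserves $\dd\xi$. Rescale their upper blocks by
$(T/E)^{1/2}$ and their lower blocks by $T^{1/2}$. Then $A=TE^{-1/2}A_0$, and
$\cE/T$ for each frame becomes
\[
\|v\pm\tfrac\epsilon2Hu\|^2+\tfrac{\epsilon^2}{12}\Tr H^3+\|u\|^2 ,
\]
with an extra term $(\omega/E)\|u\|^2=\epsilon w\|u\|^2$ for $\xi_2$. For small
$\epsilon$ this is at least $\|\xi\|^2/4$. Differentiating the explicit factor
$E^{-1/2}$ in $A$ gives the main term of~\eqref{eq:weak}. Differentiating the
weight gives $\epsilon/E$ times the covariance of
$\Tr\log(w^2+A_0^\dagger A_0)$ with a polynomial, and (L) bounds that covariance.
Replacing the weight by its value at $\epsilon=0$ costs $O(\epsilon)$.

\section{Generalized Lyapunov exponents: proof of Theorem 4(b,c)}

Let $q\ge0$, $a_L=\EE e^{q\cdot\sigma}$ and $b_L=\inf_\eta P_L^q1(\eta)$. Then $a_L$
is submultiplicative, $b_L$ is supermultiplicative, and $P_L^q1\le a_L$. The flag
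$M_1\eta$ has a density bounded uniformly in $\eta$. Condition on the noise in
$[1,L]$ and apply~\eqref{eq:minor} to the transfer matrices of that interval. With
probability at least $\frac12$, the matrices $M_1^{\pm1}$ are bounded and all
$d_\alpha(M_1\eta)$ are bounded below. Thus $b_L\ge a_{L-1}/C\ge a_L/C'$. It follows
that $\Lambda$ exists and that
\be
\big|\log P_L^q1(\eta)-L\Lambda(q;E)\big|\le C\qquad(L\ge1),
\label{eq:uniform}
\ee
uniformly in $\eta$ and locally uniformly in $(q,E)$. In particular $\Lambda$ is
continuous.

Apply~\eqref{eq:field} with $E=E_+$ and $L=(E_+-E_-)/F$. Cut $[0,L]$ into blocks of
fixed length $L_0$. As $t\to0$, the expectation over one block approaches its value
without field, at the local energy, uniformly in the initial flag. By the Markov
property and~\eqref{eq:uniform},
\[
F\log\frac{I(t,E_-)}{I(t,E_+)}=\int_{E_-}^{E_+}\Lambda(q;E)\,\dd E+O(1/L_0)+o(1).
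\]
Letting $L_0\to\infty$ proves (b).

For (c), take $n$ copies of the label $(k,0)$ and $t=q/n$. The matrices $A$ are now
square, and $\vol Y_a=\vol\xi_1\prod_{b<a}\vol A(\xi_b,\xi_{b+1})$. If $K_s$ is the
operator in (c), then
\[
I(t,E)=\big((\vol\xi)^q,\ K_{(n-1)t}\cdots K_{2t}K_t\,1\big)_{L^2}.
\]
By (L), $K_s$ is smooth in $s\in[0,q]$ in Hilbert--Schmidt norm. Its kernel is
positive almost everywhere. By Jentzsch's theorem, $\mathfrak z_k(s,E)$ is simple,
it exceeds the rest of the spectrum in modulus, and it has a positive eigenvector
$r_s$. Note that $r_0=1$.

Choose $j$ so that, for all $s\in[0,q]$, the operator $(K_s/\mathfrak z_k)^j$ has
norm at most $\frac12$ on the complementary spectral subspace. A product of $j$
consecutive normalized factors differs from this power by $O(t)$. By induction over
such blocks, the normalized partial product applied to $1$ equals $b\,[r_s+O(t)]$.
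The scalar $b$ changes by a factor $1+O(t)$ per block. Hence
\[
t\log I(t,E)\longrightarrow\int_0^q\log\mathfrak z_k(s,E)\,\dd s .
\]
The simple eigenvalue $\mathfrak z_k$ is smooth in $E$, so~\eqref{eq:Perron} follows
from (b).

Finally, $\EE[\vol\psi(L)]^q=P_L^qf(\eta_0)$, where $\eta_0$ is the Dirichlet
subspace and $f$ is continuous and positive almost everywhere. Thus $P_1^qf$ is
bounded above and below, and~\eqref{eq:uniform} gives the last claim of (c).

\section{The sum rule: proof of Theorem 3}

\subsection{The two ends of the energy axis}

Let all offsets vanish and let $n\ge3$. Then $c(E)$ is unchanged by constant factors
in the $Y_a$, and by a change of inner product (End Matter~C). The substitution
$u\to a^{1/2}u$, $v\to a^{3/2}v$ maps $(E,T)$ to $(E/a^2,T/a^3)$. It changes each
$Y_a$ by a constant factor and by the fixed matrix
$\operatorname{diag}(a^{-1/2},a^{1/2})$. So $c$ depends only on $E/T^{2/3}$, and
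\be
\lim_{E_\pm\to\pm\infty}\int_{E_-}^{E_+}\kappa\,\dd E=-\frac T2\,(c^+-c^-),
\label{eq:ends}
\ee
where $c^\pm$ is the limit of $c$ at $E=\pm1$ as $T\to0$. We now identify these
limits.

At $E=1$, rescale $\xi$ by $\sqrt T$. The weight tends to $e^{-\|\xi\|^2}$ and is
bounded by $e^{-\|\xi\|^2/4}$. The polynomial $D_\xi(0)/T$ tends to
$-\xi\xi^\dagger\sJ=-\theta Q\theta^\dagger\sJ$. By (L), all moments of the shifted
$\Omega$ converge. So $c^+$ is computed with Gaussian frames and with
$D^+=\theta Q\theta^\dagger\sJ$.

At $E=-1$ the law concentrates on the minimizers $p=0$, $h=2$. There $v=u$, so the
frames lie in the subspace $\{\binom yy\}\simeq\mathbb F^N$. On this subspace
$D_\xi(0)=-4D^-$, where $D^-=H/2$ is a uniformly random orthogonal projection of
rank $k$.

The moments of $\Omega$ converge here too. By (L),
$\langle e^{\delta|\Omega|}\rangle\le e^{C/T}$, so
$\langle|\Omega|^j\rangle=O(T^{-j})$. The complement of a fixed neighbourhood of the
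minimizers has probability $O(e^{-b/T})$, and is therefore negligible. Inside the
neighbourhood, use the invariance of the law under independent rotations
$\xi_a\to\operatorname{diag}(O_a,O_a)\xi_a$, with $O_a$ in the connected unitary
group of $\mathbb F^N$. As a polynomial in these rotations, $(\vol Y_a)^2$ is
nonzero at the minimizers, and hence near them. So (L) gives uniform integrability.

\subsection{Factorization by isotropy}

In both limits the law of the frames is invariant under a compact group acting
transitively on the relevant flags. Let $V_l$ be the first $l$ columns of a fixed
orthonormal frame. Then
\[
\Theta_k^\pm(q_1,\dots,q_k)=\log\Big\langle\prod_{l\le k}(\vol D^\pm V_l)^{q_l}\Big\rangle ,
\]
with $D^\pm$ of rank $k$, does not depend on that frame. Averaging over
$\xi_1,\xi_2,\dots$ in turn gives
\[
\log\langle e^{t\Omega}\rangle=\sum_a\Phi_{k_a}^\pm\big(t,\,t\,m^{(a)}\big).
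\]
Here $m^{(a)}$ counts the labels after position $a$. The function $\Phi_k^\pm(t,q)$
is defined like $\Theta_k^\pm$, with the extra factor $(\vol\xi)^t$ in the average.
It is analytic near the origin.

Expand it and sum over $a$. The coefficient of $t^{n-1}$ is a polynomial of degree
at most $n$ in $m$. Its top part is obtained by setting the first argument to zero
and replacing the power sums by integrals. Consequently
\be
c^\pm=\partial_{q_{k_1}}\!\cdots\partial_{q_{k_n}}\mathcal S^\pm(0),\qquad
\mathcal S^\pm(q)=\sum_k\int_0^{q_k}\Theta_k^\pm(q_1,\dots,q_{k-1},s)\,\dd s .
\label{eq:S}
\ee

\subsection{Evaluation in Gamma functions}

Write $\simeq$ for equality up to an additive constant, and put
\[
y_i=1+\beta(N-i)+q_i+\dots+q_N,\qquad
\phi_\beta(y)=\log\frac{\Gamma(y/2)}{\Gamma((y+\beta)/2)} .
\]
At one energy, the average $\mathbf c$ in~\eqref{eq:cfunction} is Harish-Chandra's
$c$-function of $G$. Let $\mathbf c_k$ be the corresponding average of the leading
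minors of a $k\times k$ Haar unitary matrix over $\mathbb F$. The
Gindikin--Karpelevich formula~\cite{Helgason} states that
\[
\log\mathbf c\simeq\sum_{i<j}\big[\phi_\beta(y_i+y_j)+\phi_\beta(y_i-y_j)\big]
+\sum_i\phi_1(y_i),\qquad
\log\mathbf c_k\simeq\sum_{i<j\le k}\phi_\beta(y_i-y_j).
\]
Set $q_l=0$ for $l>k$. Averaging first over rotations of the $k$ columns of
$\theta$ shows that
$\langle\prod_l(\vol\theta^\dagger\sJ V_l)^{q_l}\rangle=\mathbf c/\mathbf c_k$. In
the same way $e^{\Theta_k^-}=\mathbf c_N/\mathbf c_k$. By~\eqref{eq:polar}, $Q$ is
independent of $\theta$ and its law is invariant under conjugation. Therefore
\be
\Theta_k^+-\Theta_k^-\simeq\sum_{i<j}\phi_\beta(y_i+y_j)+\sum_i\phi_1(y_i)+\mathcal B_k,
\qquad \mathcal B_k=\log\Big\langle\prod_l(\vol Q_{[l]})^{q_l}\Big\rangle,
\label{eq:difference}
\ee
where $Q_{[l]}$ consists of the last $l$ columns of $Q$.

For the conductance, only $a=q_{N-1}$ and $s=q_N$ are nonzero. We claim that in
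this case, for $k=N-1$ and $k=N$,
\be
\mathcal B_k\simeq\sum_{i\le k}\log\Gamma(y_i)+\sum_{i<j\le k}\phi_\beta(y_i+y_j).
\label{eq:B}
\ee
We use the Wishart integral over positive $k\times k$ matrices,
\[
\int(\vol Q)^{y-1}e^{-\Tr QC}\dd Q\propto
(\vol C)^{-y-\beta(k-1)/2}\,\Gamma_k(y),\qquad
\Gamma_k(y):=\prod_{j=0}^{k-1}\Gamma\big(y+\tfrac{\beta j}2\big).
\]
For $k=N-1$ it gives $\mathcal B_k\simeq\log\Gamma_{N-1}(y_{N-1})$. The numbers
$y_1,\dots,y_{N-1}$ have spacing $\beta$, so the right side of~\eqref{eq:B}
telescopes to this value.

For $k=N$, let $Q_0$ be the lower right block of $Q$, of size $N-1$. Write the
off-diagonal column as $Q_0\tau$ and the corner entry as
$\varrho+\tau^\dagger Q_0\tau$. Then
\[
\begin{gathered}
\dd Q\propto(\vol Q_0)^\beta\,\dd\varrho\,\dd\tau\,\dd Q_0,\qquad
\Tr Q=\varrho+\Tr Q_0(1+\tau\tau^\dagger),\\
\vol Q=\varrho\vol Q_0,\qquad \vol Q_{[N-1]}=(1+\|\tau\|^2)^{1/2}\vol Q_0 .
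\end{gathered}
\]
The integrals over $\varrho$ and $Q_0$ give $\Gamma(y_N)\Gamma_{N-1}(y_{N-1})$. What
remains is
\[
\int_{\mathbb F^{N-1}}\frac{\dd\tau}{(1+\|\tau\|^2)^{1+s+(a+\beta N)/2}}
\propto\frac{\Gamma\big(1+s+\frac{a+\beta}2\big)}{\Gamma\big(1+s+\frac{a+\beta N}2\big)}
=\exp\sum_{i<N}\phi_\beta(y_i+y_N).
\]
This proves~\eqref{eq:B}. For $N=1$ only the integral over $\varrho$ is present.

Define
\[
\Sigma=\sum_{i<j}\int^{y_i+y_j}\phi_\beta(y)\,\dd y
+\sum_i\int^{y_i}\big[\log\Gamma(y)+\phi_1(y)\big]\dd y .
\]
Equations~\eqref{eq:difference} and~\eqref{eq:B} say that
$\Theta_k^+-\Theta_k^-\simeq\partial_{q_k}\Sigma$. By~\eqref{eq:S},
$\mathcal S^+-\mathcal S^-$ equals $\Sigma$ plus an affine function of $(a,s)$. The
variable $z_N=\sigma_N-\sigma_{N-1}$ corresponds to
$\partial_s-\partial_a=\partial_{y_N}$. At $y_i=1+\beta(N-i)$ for $i<N$,
telescoping and the duplication formula give
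\[
\partial_{y_N}\Sigma\simeq y_N\log2+2\log\Gamma\Big(\frac{y_N}2\Big)
+\log\Gamma\Big(\frac{y_N+1+\beta}2\Big)-\log\Gamma\Big(\frac{y_N+1+\beta N}2\Big).
\]
By~\eqref{eq:ends}, the integral of $\kappa_n^g$ equals
$-\frac T2(-2)^n\partial_{y_N}^n\Sigma$ at $y_N=1$. Finally
$(\log\Gamma)^{(n-1)}(y)=(-1)^{n-1}(n-2)!\,\zeta(n-1,y)$, which
yields~\eqref{eq:sumrule}.

\section{Two independent checks}

These comparisons are not used in the proofs.

For $k=1$ and $q=2$, the equations for the second moments of a solution close. The
rate is the largest root of $\Lambda^3+4E\Lambda=4T_N$, with
$T_N=T[1+\beta(N-1)/2]$. Hence, as $a,b\to\infty$,
\[
\int_{-a^2}^{b}\Lambda\,\dd E=\frac43a^3+T_N\Big(1+\log\frac{2ab}{T_N}\Big)+o(1).
\]
Evaluating $\mathfrak z_1$ at the two ends as in Sec.~IV, and inserting it
in~\eqref{eq:Perron}, reproduces this expression, including the constant, for all
$N$ and $\beta$.

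For $N=1$ the average in~\eqref{eq:weak} is
\[
\int_0^\infty\frac{y^2e^{-y}}{4w^2+y^2}\,\dd y=1-\pi|w|+o(w).
\]
So at small $w$ the variance rate of $\sigma_1(E+\omega)-\sigma_1(E)$ is
$\pi^2\rho|\omega|$, where $\rho=(2\pi\sqrt E)^{-1}$ is the density of states. This
is the value for the logarithm of a spectral determinant with Poisson levels, as
expected in the localized regime.

\end{document}
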